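# Bounded partial correlations imply sparsity in Gaussian directed acyclic graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

The high-dimensional consistency theorem for the PC-algorithm makes two main assumptions. The graph is sparse, and all non-zero partial correlations have absolute value between a signal level $c$ and a constant $M<1$. We ask whether the second assumption already implies the first, and show that it does. Every node has $O(c^{-1}\log^3(2/c))$ neighbors, whatever the number of variables, and this is optimal up to the logarithmic factor.

The main step is a matrix inequality. If all partial correlations of $p$ variables are at most $M$ in absolute value, the smallest eigenvalue of their correlation matrix is at least $\exp\{-C(\log p)^3/(1-M)\}$. The classical bound is exponentially small in $p$.

It follows that the PC-algorithm is consistent without a sparsity assumption if $c\ge n^{-d}$, where $n$ is the sample size and $d<1/3$. It also follows that the consistency theorem, which nominally allows neighborhoods of size almost $n$, covers only neighborhoods of size $o(n^{1/3})$.

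## 1 Introduction

A graphical model describes the dependence structure of a random vector by a graph with one node per variable. For directed acyclic graphs (DAGs), a standard way to estimate the adjacencies is the PC-algorithm [14]. It removes an edge as soon as a test declares the two endpoints conditionally independent.

Kalisch and Bühlmann [7] proved that, for Gaussian data, the algorithm remains consistent when the number of variables $p$ far exceeds the sample size $n$. Their result rests on an assumption about the graph and an assumption about the distribution. The first is that neighborhoods have size $O(n^{1-b})$ for some $b>0$. The second is that non-zero partial correlations are bounded away from zero, at a rate depending on $n$, and away from $\pm1$. The same pair of assumptions reappears in later work on intervention effects [10] and latent variables [4].

The lower bound, known as strong faithfulness [17], has received much attention. Uhler, Raskutti, Bühlmann and Yu [15] showed that it excludes a large part of the parameter space. The upper bound is usually treated as a technicality. In [7] it only keeps the constants in a tail bound, and the derivative of Fisher's z-transform, under control.

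We ask here whether sparsity is a separate assumption at all. Implications from signal strength to sparsity are known when the smallest eigenvalue of the covariance matrix is bounded below; the closest one we know is due to van de Geer and Bühlmann [16, Section 4.3.1]. Eigenvalue conditions are imposed in several analyses of PC-type methods [6, 13], but not in [7]. Other results avoid them by restricting the class of models [5, 8]. Without such conditions, we are not aware of any earlier bound on the degree in terms of the two bounds on partial correlations.

Our answer has two parts. First, the upper bound alone implies a quasi-polynomial eigenvalue bound (Theorem 1). Thus many variables cannot be extremely collinear unless some two of them become nearly collinear after conditioning. Second, the two bounds together limit the degree to the reciprocal of the signal level, up to logarithms (Theorem 2). Neither bound alone limits the degree.

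## 2 The PC-algorithm and its assumptions

### 2.1 Definitions and preliminaries

Let $X=(X_i)_{i\in V}$, $V=\{1,\dots,p\}$, be Gaussian with positive definite correlation matrix $R$. For $S\subseteq V\setminus\{i,j\}$, we write $\sigma_{i,j|S}$ and $\rho_{i,j|S}$ for the conditional covariance and the partial correlation of $X_i$ and $X_j$ given $X_S$. "All partial correlations" means all $i\ne j$ and all such $S$, including $S=\emptyset$.

For a DAG $G$ on $V$, let $pa(v)$ and $ch(v)$ be the parents and children of $v$, and let $ne(v)$ be their union. The maximal degree is $q=\max_v|ne(v)|$. The skeleton is $G$ with its directions removed. The distribution is faithful to $G$ if $\rho_{i,j|S}=0$ holds exactly when $S$ d-separates $i$ and $j$; see [14].

For distinct indices $i,j_1,\dots,j_m$ we have the classical product formula
$$
\frac{\operatorname{Var}(X_i\mid X_{j_1},\dots,X_{j_m})}{\operatorname{Var}(X_i)}=\prod_{k=1}^m\left(1-\rho^2_{i,j_k|\{j_1,\dots,j_{k-1}\}}\right). \tag{1}
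$$
The left side is at least the smallest eigenvalue of the correlation matrix of these $m+1$ variables.

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm. The letter $C$ denotes an absolute constant which may change between occurrences.

### 2.2 The consistency theorem

The PC-algorithm works through levels $\ell=0,1,\dots$. At level $\ell$ it tests each remaining edge, given subsets of size $\ell$ of the current neighbors of an endpoint. It uses Fisher's z-test at significance level $\alpha$. We denote its output by $\hat G_{skel,n}(\alpha)$ and its last level by $\hat m_{reach,n}$.

The dimension, the DAG and the distribution may depend on $n$. The assumptions of [7] are the following.

- **(A1)** The distribution is Gaussian and faithful to a DAG $G_n$.
- **(A2)** $p_n=O(n^a)$ for some $0\le a<\infty$.
- **(A3)** $q_n=O(n^{1-b})$ for some $0<b\le1$.
- **(A4)** Every non-zero partial correlation satisfies $c_n\le|\rho_{i,j|S}|\le M$. Here $M<1$ is fixed and $c_n^{-1}=O(n^d)$ for some $0<d<1/2$.

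In [7], (A4) also contains the requirement
$$
d<b/2. \tag{2}
$$
We state it separately so that (A4) has a meaning without (A3).

**Proposition 1** ([7, Theorems 1 and 2 of the arXiv version, and their corollary]). *Under (A1)–(A4) and (2), there are $\alpha_n\to0$ and $C'>0$ such that, with probability $1-O(\exp(-C'n^{1-2d}))$, the graph $\hat G_{skel,n}(\alpha_n)$ is the skeleton of $G_n$ and $\hat m_{reach,n}\le q_n$.*

## 3 Sparsity from bounded partial correlations

Suppose that all partial correlations are at most $M$ in absolute value. Formula (1) bounds the diagonal of $R^{-1}$ and gives
$$\lambda_{\min}(R)\ge p^{-1}(1-M^2)^{p-1}.$$
This is too weak to say anything about degrees.

The exponential order cannot be improved by looking at one ordering of the variables. The partial correlations $\rho_{i,j|\{1,\dots,i-1\}}$, $i<j$, can be prescribed freely [9]. Setting all of them equal to $M$ gives $\lambda_{\min}(R)\le(1-M^2)^{p-1}$. Our first result shows that the situation changes when all conditioning sets are taken into account.

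**Theorem 1.** *Let $R$ be a positive definite $p\times p$ correlation matrix, $p\ge2$, all of whose partial correlations have absolute value at most $M<1$. Then*
$$
\lambda_{\min}(R)\ \ge\ \exp\left(-\frac{C(\log p)^3}{1-M}\right).
$$

The proof is in Section 6.1. No graph and no lower bound on partial correlations is involved. Section 4.3 shows that the best possible bound is at most $p^{-\log_2(1/(1-M))}$.

Applying Theorem 1 to the variables in (1) gives, for any order of the regressors,
$$
\sum_{k=1}^m\rho^2_{i,j_k|\{j_1,\dots,j_{k-1}\}}\ \le\ \frac{C\log^3(m+1)}{1-M}. \tag{3}
$$
Each term may be as large as $M^2$, but the sum grows only polylogarithmically. This is the source of sparsity.

**Theorem 2.** *Let $G$ be a DAG on any number of nodes, and let $0<c\le1$. Suppose that all partial correlations of $X$ have absolute value at most $M<1$.*

*(i) If the distribution is faithful to $G$ and all non-zero partial correlations have absolute value at least $c$, then*
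$$
q\le C\kappa\log^3\kappa,\qquad \kappa=\frac{2}{c(1-M)}.
$$

*(ii) If we only assume $|\rho_{i,j|S}|\ge c$ for adjacent $i,j$ and all $S$, then the same bound holds with $\kappa=2/\{c^2(1-M)\}$.*

The proof is in Section 6.2. Both powers of $c$ are optimal (Section 4.1). Without the bound $M$ there is no bound on $q$ at all (Section 4.2).

**Remark 1.** The proof uses only partial correlations within the sets $\{v\}\cup ne(v)$. In part (i), the lower bound is therefore needed only for adjacent pairs and for d-connected endpoints of unshielded triples, with $|S|<q$. So (i) also holds under the restricted strong faithfulness condition of [15, Definition 1.4].

We can now describe the actual role of (A3).

**Corollary 1.** *Assume (A1) and (A4). Then $q_n=O(n^d\log^3n)$. Moreover:*

*(i) If (A2) holds and $d<1/3$, the conclusion of Proposition 1 holds without any assumption on the degrees of $G_n$.*

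*(ii) If (A3) and (2) hold, then $q_n=O(n^{1/3-\varepsilon})$ for some $\varepsilon>0$.*

Proof: The bound on $q_n$ is Theorem 2(i). If $d<1/3$, then (A3) and (2) hold for every $b\in(2d,1-d)$. This proves (i), and the bound on $q_n$ proves (ii) in this case. If $d\ge1/3$, then (2) gives $b>2/3$, and (ii) follows from (A3). $\square$

**Remark 2.** The constant $1/3$ is sharp in the following sense. The stars of Section 4.1 with $q_n=\lceil n^d\rceil$ satisfy (A1), (A2) and (A4). For $d<1/3$ they also satisfy (A3) and (2), so every degree exponent below $1/3$ occurs. For $d\ge1/3$, no $b$ satisfies both (A3) and (2). This concerns the reach of Proposition 1; we do not claim that the algorithm fails beyond it.

**Remark 3.** Suppose the lower bound in (A4) is imposed only on adjacent pairs. Theorem 2(ii) then gives $q_n=O(n^{2d}\log^3n)$. Hence (A3) and (2) are automatic for $d<1/4$, and in general they force $q_n=O(n^{1/2-\varepsilon})$ for some $\varepsilon>0$.

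## 4 Examples

In the following three families, the relevant quantities can be computed exactly.

### 4.1 Stars

Let $X_k=X_0+\epsilon_k$ for $k=1,\dots,q$, where $q\ge2$ and $X_0,\epsilon_1,\dots,\epsilon_q$ are independent standard normal. Given a set $S$ of $s$ leaves, $X_0$ has variance $1/(s+1)$. Hence, for distinct leaves $j,k\notin S$,
$$
\rho_{0,j|S}=\frac1{\sqrt{s+2}},\qquad \rho_{j,k|S}=\frac1{s+2}.
$$
Partial correlations whose conditioning set contains $0$ vanish. The distribution is therefore faithful to the star, with $M=1/\sqrt2$.

The smallest non-zero partial correlation is $1/q$. The smallest one on an edge is $1/\sqrt{q+1}$. Thus $q=c^{-1}$ in Theorem 2(i) and $q=c^{-2}-1$ in Theorem 2(ii).

### 4.2 Complete graphs

Take distinct $t_1,\dots,t_p\in[1,2]$ and covariances $1/(t_i+t_j)$. This Cauchy matrix is positive definite, being the Gram matrix of the functions $e^{-t_ix}$ on $(0,\infty)$. The well-known identity
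$$
\sigma_{i,j|\{k\}}=\frac1{t_i+t_j}\cdot\frac{t_i-t_k}{t_i+t_k}\cdot\frac{t_j-t_k}{t_j+t_k}
$$
shows that conditioning only rescales the remaining variables. Therefore, for every $S$,
$$
|\rho_{i,j|S}|=\frac{2\sqrt{t_it_j}}{t_i+t_j}>0.94 .
$$
So the lower bound alone allows complete graphs of any size. For $t_i=1+i/p$ we get $1-M\asymp p^{-2}$. Some power of $1/(1-M)$ is thus needed in Theorem 2.

### 4.3 Kronecker powers

Index $p=2^m$ variables by $\{-1,1\}^m$. Let $R$ be the $m$-fold Kronecker power of $\left(\begin{smallmatrix}1&M\\M&1\end{smallmatrix}\right)$. Then
$$
\lambda_{\min}(R)=(1-M)^m=p^{-\log_2(1/(1-M))}.
$$

All partial correlations are bounded by $M$. To see this, take two indices and a coordinate in which they differ. Let $D$ be the diagonal matrix listing this coordinate. Then $DRD\preceq\frac{1+M}{1-M}R$, because this holds for the $2\times2$ factor concerned. The inequality passes to Schur complements and to principal submatrices. For the conditional covariance matrix of the two chosen variables, it says that $|\rho|\le M$.

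## 5 Conclusions

The upper bound on partial correlations in the analysis of the PC-algorithm is a structural assumption. On its own, it implies a quasi-polynomial bound on the condition number of the correlation matrix. Together with strong faithfulness at level $c$, it limits neighborhoods to size about $1/c$. The sparsity assumption can therefore be dropped for signal levels $n^{-d}$ with $d<1/3$. The degrees covered by the consistency theorem reach every exponent below $1/3$ and no further.

Two quantitative gaps remain. We do not know whether $(\log p)^3$ in Theorem 1 can be replaced by $\log p$, which would match Section 4.3 for fixed $M$. The optimal power of $1/(1-M)$ in Theorem 2 lies between $1/2$ and $1$.

## 6 Proofs

### 6.1 Proof of Theorem 1

We may assume that $X$ has covariance matrix $R$. Put
$$K=R^{-1},\qquad \|f\|_K=(f^TKf)^{1/2},\qquad \delta=\tfrac12\sqrt{1-M}.$$
Then $\delta\le1/2$ and $(1+M)/(1-M)\le\delta^{-2}$. By the Cauchy–Schwarz inequality,
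$$
z^TRz\ \ge\ (z^Tf)^2/\|f\|_K^2\qquad\text{for all } z,f\in\mathbb R^p,\ f\ne0. \tag{4}
$$
Given $z$, we construct a vector $f$ of moderate norm such that one term of $\sum_kz_kf_k$ dominates all the others.

#### 6.1.1 Changing the sign of one coordinate

**Lemma 1.** *For every $f\in\mathbb R^p$ and $i\ne j$ there is $h\in\mathbb R^p$ with*
$$
h_i=f_i,\qquad h_j=-f_j,\qquad \|h\|_K\le\delta^{-1}\|f\|_K,\qquad |h_k|\le\delta^{-1}|f_k|\ \text{ for all }k .
$$

Proof: Let $P=\{i,j\}$ and $O=V\setminus P$. For $t\in[0,\infty)^O$ and $y\in\mathbb R^P$,
$$
\min\Big\{\|h\|_K^2+\sum_{k\in O}t_kh_k^2:\ h_P=y\Big\}=y^TQ(t)y, \tag{5}
$$
where $Q(t)=K_{PP}-K_{PO}(K_{OO}+\operatorname{diag}t)^{-1}K_{OP}$.

For $S\subseteq O$, let $Q_S$ be the Schur complement of $K_{O\setminus S,O\setminus S}$ in $K_{V\setminus S,V\setminus S}$. The latter matrix is the inverse of $\operatorname{Cov}(X_{V\setminus S}\mid X_S)$. Hence $Q_S=\operatorname{Cov}(X_P\mid X_S)^{-1}$.

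Each entry of $\det(K_{OO}+\operatorname{diag}t)\,Q(t)$ is the determinant of $K_{OO}+\operatorname{diag}t$ bordered by one row and one column of $K$. Expanding this determinant in $t$ gives
$$
\det(K_{OO}+\operatorname{diag}t)\,Q(t)=\sum_{S\subseteq O}\Big(\prod_{k\in S}t_k\Big)\det(K_{O\setminus S,O\setminus S})\,Q_S .
$$
So $Q(t)$ is a non-negative combination of the matrices $Q_S$.

Put $y=(f_i,f_j)$ and $\bar y=(f_i,-f_j)$. The normalized off-diagonal entry of $Q_S$ is $-\rho_{i,j|S}$. Therefore $\bar y^TQ_S\bar y\le\frac{1+M}{1-M}\,y^TQ_Sy$ for every $S$. It follows that
$$
\bar y^TQ(t)\bar y\ \le\ \delta^{-2}y^TQ(t)y\ \le\ \delta^{-2}\Big(\|f\|_K^2+\sum_{k\in O}t_kf_k^2\Big). \tag{6}
$$

Assume first that no coordinate of $f$ vanishes. On the affine space $\{h:h_P=\bar y\}$, consider the convex functions
$$g_0(h)=\|h\|_K^2/\|f\|_K^2,\qquad g_k(h)=h_k^2/f_k^2\quad(k\in O).$$
For a probability vector $\mu$ on $\{0\}\cup O$, let $\Lambda(\mu)=\inf_h\sum_k\mu_kg_k(h)$. By (5) and (6), $\Lambda(\mu)\le\delta^{-2}$ whenever $\mu_0>0$. Since $\Lambda$ is concave and non-negative, this bound extends to all $\mu$. Convex duality gives
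$$\min_h\max_kg_k(h)=\max_\mu\Lambda(\mu)\le\delta^{-2}.$$
The minimum is attained because $g_0$ is coercive. This proves the lemma for such $f$.

A general $f$ is a limit of vectors without zero coordinates. The corresponding vectors $h$ are bounded, and any of their limit points has the required properties. $\square$

We will replace $f$ by $f+\delta h$, $f-\delta h$ or $h$. The next lemma controls the three choices simultaneously.

**Lemma 2.** *Let $0<\theta\le1/2$ and $\omega=\delta\{(1-\delta)^{\theta-1}-(1+\delta)^{\theta-1}\}$. Then $0\le\omega\le8\delta^2$, and for $|x|\le1/\delta$,*
$$
|1+\delta x|^\theta+|1-\delta x|^\theta+\omega|x|^\theta\ \le\ (1+\delta)^\theta+(1-\delta)^\theta+\omega .
$$

Proof: The derivative of $x^{\theta-1}$ lies in $[-4,0]$ for $x\ge1/2$, which gives the bounds on $\omega$. The left side of the inequality is even in $x$ and concave on $[0,1/\delta]$. By the choice of $\omega$, its derivative vanishes at $x=1$. $\square$

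#### 6.1.2 Analysis of the iteration

Fix a unit vector $z$ and let $\theta=1/\log_2(2p)\le1/2$. As is common in sparse approximation, we use a small power as a substitute for the size of the support. For $f$ with $T(f):=\max_k|z_kf_k|>0$, put
$$
w_k(f)=|z_kf_k|^\theta,\qquad Z(f)=\sum_kw_k(f),\qquad W(f)=\max_{i\ne j}\{w_i(f)^2+w_j(f)^2\}^{1/2}.
$$
We track the two ratios
$$
\Psi(f)=W(f)/Z(f)\in[1/p,1],\qquad \Gamma(f)=\|f\|_K/T(f).
$$

Let $w_i\ge w_j$ be the two largest of the numbers $w_k(f)$. Call $f$ *terminal* if $w_j<w_i/2$. In that case $|z_kf_k|<2^{-1/\theta}T(f)=T(f)/(2p)$ for all $k\ne i$. Hence $|z^Tf|\ge T(f)/2$, and (4) yields
$$
z^TRz\ \ge\ \frac1{4\Gamma(f)^2}. \tag{7}
$$

Suppose that $f$ is not terminal. Take $h$ from Lemma 1 for this pair $i,j$. Put $f^\pm=f\pm\delta h$ and $\gamma=\theta^2/50$. We claim that
$$
\max\{\Psi(f^+),\Psi(f^-)\}\ge(1+\gamma\delta^2)\Psi(f)\qquad\text{or}\qquad\Psi(h)\ge(1+\gamma)\Psi(f). \tag{8}
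$$

Write $u=(1+\delta)^\theta$ and $v=(1-\delta)^\theta$. Then $u+v\le2$ and $u\le5/4$. By convexity of $x^{\theta-1}$,
$$u-v=\int_{1-\delta}^{1+\delta}\theta x^{\theta-1}\,dx\ge2\delta\theta.$$
Apply Lemma 2 with $x=h_k/f_k$ whenever $f_k\ne0$, and note that $h_k=0$ otherwise. Summing over $k$ gives
$$
Z(f^+)+Z(f^-)+\omega Z(h)\ \le\ (u+v+\omega)Z(f). \tag{9}
$$

For $W$ we obtain an inequality in the opposite direction. Abbreviate $W=W(f)$. Clearly $W(h)\ge W$. Also $W(f^+)\ge\|\xi\|$ and $W(f^-)\ge\|\eta\|$, where $\xi=(uw_i,vw_j)$ and $\eta=(vw_i,uw_j)$. These two vectors satisfy
$$
\|\xi+\eta\|=(u+v)W,\qquad \|\xi\|\|\eta\|\le\tfrac12(u+v)^2W^2,\qquad \det(\xi,\eta)=(u^2-v^2)w_iw_j .
$$
Since $f$ is not terminal, $w_iw_j\ge\frac25W^2$. Hence
$$
(\|\xi\|+\|\eta\|)^2-\|\xi+\eta\|^2=\frac{2\det(\xi,\eta)^2}{\|\xi\|\|\eta\|+\xi^T\eta}\ \ge\ \tfrac8{25}(u-v)^2W^2\ \ge\ \tfrac{32}{25}\delta^2\theta^2W^2 .
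$$
Dividing by $\|\xi\|+\|\eta\|+\|\xi+\eta\|\le4uW\le5W$ gives
$$
W(f^+)+W(f^-)\ \ge\ (u+v+\delta^2\theta^2/4)\,W. \tag{10}
$$

If (8) were false, then (9), (10) and the identity $Z=W/\Psi$ would give
$$
\begin{aligned}
u+v+\omega&\ \ge\ (u+v+\delta^2\theta^2/4)(1-\gamma\delta^2)+\omega(1-\gamma)\\
&\ \ge\ u+v+\omega+\delta^2(\theta^2/4-3\gamma-8\gamma).
\end{aligned}
$$
This is impossible because $11\gamma<\theta^2/4$. So (8) holds.

Now choose $l$ with $|z_l|\ge p^{-1/2}$, and start from the $l$-th column $f$ of $R$. It has $f_l=1$ and $\|f\|_K=1$, so $\Gamma(f)\le\sqrt p$. As long as the current vector is not terminal, replace it by one of $f^+,f^-,h$ for which the corresponding inequality in (8) holds.

Suppose that $n_1$ steps use $f^\pm$ and $n_2$ steps use $h$. Since $\Psi\in[1/p,1]$ and $1+x\ge2^x$ on $[0,1]$, we have
$$\gamma(\delta^2n_1+n_2)\le\log_2p.$$
In particular, the process reaches a terminal vector.

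A step to $f^\pm$ at most doubles $\|f\|_K$ and at most halves $T(f)$. So it multiplies $\Gamma$ by at most $4$. A step to $h$ multiplies $\Gamma$ by at most $1/\delta\le4^{1/\delta^2}$. The terminal vector therefore satisfies
$$
\Gamma\le\sqrt p\cdot4^{\,n_1+n_2/\delta^2}\le p^{1/2+2/(\gamma\delta^2)} .
$$
Inserting this in (7), we obtain for every unit vector $z$
$$
\log\frac1{z^TRz}\ \le\ \log(4p)+\frac{800\,(\log_2(2p))^2\,\log p}{1-M}.
$$
This proves the theorem. $\square$

### 6.2 Proof of Theorem 2

We use the elementary fact that, for $N\ge1$ and $\kappa\ge2$,
$$
N\le C\kappa\log^3(N+1)\quad\Longrightarrow\quad N\le C\kappa\log^3\kappa, \tag{11}
$$
with a larger constant on the right. Indeed, $\log^3(N+1)\le C\sqrt N$ first gives $N\le C\kappa^2$, and hence $\log(N+1)\le C\log\kappa$.

For part (ii), apply (3) to a node of degree $q$ and its neighbors. This gives $qc^2\le C\log^3(q+1)/(1-M)$, and (11) completes the proof.

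For part (i), we first find many variables which are nearly uncorrelated after conditioning. We then show that there can be only $O(1/c)$ of them. From now on, $\varepsilon=1/100$.

#### 6.2.1 Selection of nearly uncorrelated variables

We need three published results.

- **(R1)** ([3, Section 4], with accuracy $1/4$.) There is an absolute constant $C_0$ with the following property. If $\|A\|\le1$ and $\operatorname{tr}(A^TA)\le r$ with $r\ge1$, then some diagonal matrix $\Pi$ with at most $C_0r$ non-zero entries satisfies $\|A^T\Pi^2A-A^TA\|\le1/2$.
- **(R2)** ([11, Corollary 1.5].) Suppose that $\sum_ky_ky_k^T\preceq I$ and $\|y_k\|^2\le\beta$ for all $k$. For every integer $J\ge1$, the indices can be split into $J$ classes, on each of which $\|\sum y_ky_k^T\|\le(J^{-1/2}+\beta^{1/2})^2$. The cited statement assumes that the sum equals $I$, which is achieved by adding further short vectors.
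- **(R3)** ([11, Theorem 6.1].) Let $E$ be symmetric with zero diagonal, and let $J\ge1$ be an integer. The indices can be split into $(6J)^4$ classes such that each corresponding principal submatrix has norm at most $\|E\|/J$.

The next lemma is a conditional variant of the column selection theorems of Bourgain and Tzafriri [2]. The ridge normalization in its proof is a known device; see for instance [1].

**Lemma 3.** *Suppose that the correlation matrix of $N$ Gaussian variables has smallest eigenvalue at least $e^{-L}$, where $L\ge1$. Then there are disjoint sets $B$ and $U$ with $|U|\ge N/(CL)$ such that the conditional correlation matrix $R_{U|B}$ of $X_U$ given $X_B$ satisfies $\|R_{U|B}-I\|\le\varepsilon$.*

Proof: Let $t=\lceil3L\rceil$ and $r=\lfloor N/(2C_0t)\rfloor$. If $r=0$, a singleton $U$ suffices. So assume $r\ge1$, in which case $r\ge N/(16C_0L)$.

Represent the standardized variables by unit vectors in $\mathbb R^N$. For $k\notin B$, let $u_k^B$ be the normalized component of the $k$-th vector orthogonal to those in $B$. The Gram matrix of the $u_k^B$ is the conditional correlation matrix given $X_B$.

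Given $B$, put $F=\sum_{k\notin B}u_k^B(u_k^B)^T$ and $\lambda=N/r$. Let $A$ have rows $(u_k^B)^T(F+\lambda I)^{-1/2}$. Then $\|A\|\le1$ and $\operatorname{tr}(A^TA)\le N/\lambda=r$. By (R1), there is a set $D$ with $|D|\le C_0r$ and a combination $F'$ of the matrices $u_k^B(u_k^B)^T$, $k\in D$, such that
$$F\preceq F'+\tfrac12(F+\lambda I).$$
Thus $F\preceq2F'+\lambda I$. So the compression of $F$ to the orthogonal complement of $\{u_k^B:k\in D\}$ has norm at most $N/r$.

Starting from $B_0=\emptyset$, add such a set $D$ a total of $t$ times. This gives sets $B_0\subseteq\dots\subseteq B_t$ with $|B_t|\le N/2$ and
$$
\Big\|\sum_{k\notin B_s}\pi_{k,s}\,u_k^{B_s}(u_k^{B_s})^T\Big\|\le\frac Nr,\qquad \pi_{k,s}=\frac{\operatorname{Var}(X_k\mid X_{B_s})}{\operatorname{Var}(X_k\mid X_{B_{s-1}})}\le1 .
$$
For $k\notin B_t$ we have $\prod_s\pi_{k,s}\ge e^{-L}$. Hence $\pi_{k,s}<1/2$ for at most $L/\log2\le t/2$ values of $s$. By averaging, there is an $s$ such that $\pi_{k,s}\ge1/2$ for at least $N/4$ indices $k\notin B_t$. Put $B=B_s$. Summing over these indices only, we have $\|\sum u_k^B(u_k^B)^T\|\le2N/r$.

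Apply (R2) to these indices with $\beta=r/(2N)$, $y_k=\beta^{1/2}u_k^B$ and $J=\lceil1/\beta\rceil\le3N/r$. One class has at least $r/12$ elements. The Gram matrix of its vectors $u_k^B$ has norm at most $4$. After subtracting $I$, this matrix has zero diagonal and norm at most $3$. Now (R3) with $J=300$ gives the required set $U$. $\square$

#### 6.2.2 Analysis of nearly uncorrelated variables

**Lemma 4.** *Let $R$ be an $m\times m$ correlation matrix with $\|R-I\|\le\varepsilon$. If all its partial correlations have absolute value at least $c\in(0,1]$, then $m\le10^4/c$.*

Proof: Suppose that $mc>10^4$, and let $X$ have covariance matrix $R$. We will change a conditioning set, one element at a time, so that a conditional covariance crosses zero in steps smaller than $c/2$.

All conditional covariance matrices have their eigenvalues in $[1-\varepsilon,1+\varepsilon]$. Therefore
$$
|\sigma_{i,j|S}|\ge c/2\qquad\text{for all } i\ne j \text{ and all } S. \tag{12}
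$$
For the same reason, each row of such a matrix has at most $\varepsilon^2m$ off-diagonal entries exceeding $m^{-1/2}$ in absolute value.

*Step 1: a starting point with many small downward steps.* At least $2^{m-1}$ sets $S$ have $|S|\le m/2$. Outside each such set there are at least $m^3/50$ unordered triples. At most $\varepsilon^2m^3$ of them contain a pair whose conditional covariance exceeds $m^{-1/2}$ in absolute value. So at least $m^3/60$ triples can be labelled as $(\{i,j\},k)$ with
$$
|\sigma_{i,j|S}|\ \le\ |\sigma_{i,k|S}|,\ |\sigma_{j,k|S}|\ \le\ m^{-1/2}. \tag{13}
$$
For such a triple, the difference
$$
\sigma_{i,j|S}-\sigma_{i,j|S\cup\{k\}}=\sigma_{i,k|S}\,\sigma_{j,k|S}/\sigma_{k,k|S}
$$
is non-zero and at most $2/m<c/2$ in absolute value. By (12), the two covariances on the left have the same sign and differ by at most a factor $2$. Let $S^*\in\{S,S\cup\{k\}\}$ be the set that gives the larger absolute value.

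There are at most $m^22^{m-2}$ ways to specify $\{i,j\}$, $S^*$, and whether $k\in S^*$. Hence one specification is shared by a set $T$ of at least $m/30$ indices $k$. Fix it. Then either $T\cap S^*=\emptyset$ or $T\subseteq S^*$. After changing the sign of $X_i$ if necessary, $\sigma:=\sigma_{i,j|S^*}\ge c/2$.

*Step 2: several steps at once.* There are vectors $x,y\in\mathbb R^T$ and a symmetric matrix $H$ with $\|H-I\|\le2\varepsilon$ such that, for all $D\subseteq T$,
$$
\sigma_{i,j|S^*\triangle D}=\sigma-\phi(D),\qquad \phi(D)=x_D^T(H_{DD})^{-1}y_D . \tag{14}
$$
Here $\triangle$ denotes symmetric difference. The two cases are as follows.

- If $T\cap S^*=\emptyset$, take $x_k=\sigma_{i,k|S^*}$, $y_k=\sigma_{j,k|S^*}$ and $H=\operatorname{Cov}(X_T\mid X_{S^*})$.
- If $T\subseteq S^*$, let $x_k$ and $-y_k$ be the coefficients of $X_k$ in the regressions of $X_i$ and $X_j$ on $X_{S^*}$. Let $H$ be the $T\times T$ block of $(R_{S^*S^*})^{-1}$. Then $(H_{DD})^{-1}=\operatorname{Cov}(X_D\mid X_{S^*\setminus D})$, and (14) is the law of total covariance. With $S=S^*\setminus\{k\}$, we have $x_k=\sigma_{i,k|S}/\sigma_{k,k|S}$ and $y_k=-\sigma_{j,k|S}/\sigma_{k,k|S}$.

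In both cases $\phi(\{k\})>0$, by the choice of $S^*$. Together with (13), this gives
$$
x_ky_k>0,\qquad \sigma/2\le|x_k|,|y_k|\le2m^{-1/2}\qquad(k\in T).
$$

*Step 3: crossing zero.* For integers $s,t\ge0$, put $\xi=2^s\sigma/2$ and $\eta=2^t\sigma/2$. Consider the class of indices $k\in T$ with $\xi\le|x_k|<2\xi$ and $\eta\le|y_k|<2\eta$. These classes cover $T$, and $\sum_{s,t}2^{-s-t}=4$. So some class $T'$ has $|T'|\ge2^{-s-t}m/120$. For this class,
$$
|T'|\,\xi\eta\ge m\sigma^2/480\ge4\sigma,\qquad \xi\eta\le4/m .
$$
For $D\subseteq T'$ we have $\|(H_{DD})^{-1}-I\|\le3\varepsilon$, and so
$$\phi(D)\ge(1-12\varepsilon)|D|\,\xi\eta\ge|D|\,\xi\eta/2.$$
In particular, $\phi(D)\ge\sigma$ as soon as $|D|\ge|T'|/2$.

Now let $|D|<|T'|/2$. For $k\in T'\setminus D$, block inversion gives
$$
\phi(D\cup\{k\})-\phi(D)=\frac{\tilde x_k\tilde y_k}{H_{kk}-H_{kD}(H_{DD})^{-1}H_{Dk}},\qquad \tilde x_k=x_k-H_{kD}(H_{DD})^{-1}x_D,
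$$
with $\tilde y_k$ defined in the same way. The denominator is at least $1-2\varepsilon\ge1/2$. Off-diagonal blocks of $H$ have norm at most $2\varepsilon$, so
$$\sum_{k\in T'\setminus D}(\tilde x_k-x_k)^2\le(3\varepsilon)^2\|x_D\|^2\le36\varepsilon^2|D|\,\xi^2.$$
Thus at most $36\varepsilon^2|D|$ indices have $|\tilde x_k|>3\xi$. The same bound holds for the number of indices with $|\tilde y_k|>3\eta$. Since $72\varepsilon^2|D|<|T'\setminus D|$, some $k\in T'\setminus D$ satisfies
$$
|\phi(D\cup\{k\})-\phi(D)|\le18\,\xi\eta\le72/m<c/2 .
$$

Start from $D=\emptyset$ and add such indices until $|D|\ge|T'|/2$. The conditional covariance in (14) starts positive, ends non-positive, and changes by less than $c/2$ in each step. Its first non-positive value contradicts (12). $\square$

#### 6.2.3 Completion of the proof

Consider $N\ge2$ Gaussian variables all of whose partial correlations have absolute value in $[c,M]$. By Theorem 1, Lemma 3 applies with $L=C(\log N)^3/(1-M)$. The partial correlations of $R_{U|B}$ are partial correlations of the original variables. Lemma 4 therefore gives
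$$N/(CL)\le|U|\le10^4/c.$$
By (11),
$$
N\le C\kappa\log^3\kappa,\qquad \kappa=\frac2{c(1-M)}. \tag{15}
$$

Finally, let $v$ be any node of $G$.

- Two children $i,j$ of $v$ are d-connected by the path $i\leftarrow v\to j$, given any set of other children. By faithfulness, all partial correlations of $X_{ch(v)}$ are non-zero. Their absolute values therefore lie in $[c,M]$.
- Two parents $i,j$ of $v$ are d-connected by the path $i\to v\leftarrow j$, given $v$ and any set of other parents. So the same holds for the conditional distribution of $X_{pa(v)}$ given $X_v$.

Hence (15) bounds both $|ch(v)|$ and $|pa(v)|$, which proves part (i). $\square$

## References

[1] A. El Alaoui and M. W. Mahoney. Fast randomized kernel ridge regression with statistical guarantees. *Advances in Neural Information Processing Systems* 28, 2015.

[2] J. Bourgain and L. Tzafriri. Invertibility of "large" submatrices with applications to the geometry of Banach spaces and harmonic analysis. *Israel J. Math.* 57:137–224, 1987.

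[3] M. B. Cohen, J. Nelson and D. P. Woodruff. Optimal approximate matrix product in terms of stable rank. *ICALP*, 2016. Full version: arXiv:1507.02268.

[4] D. Colombo, M. H. Maathuis, M. Kalisch and T. S. Richardson. Learning high-dimensional directed acyclic graphs with latent and selection variables. *Ann. Statist.* 40:294–321, 2012.

[5] C. Daskalakis, V. Kandiros and R. Yao. Learning Gaussian DAG models without condition number bounds. arXiv:2511.06164, 2025.

[6] N. Harris and M. Drton. PC algorithm for nonparanormal graphical models. *J. Mach. Learn. Res.* 14:3365–3383, 2013.

[7] M. Kalisch and P. Bühlmann. Estimating high-dimensional directed acyclic graphs with the PC-algorithm. arXiv preprint, October 2005. Revised version: *J. Mach. Learn. Res.* 8:613–636, 2007.

[8] J. Kelner, F. Koehler, R. Meka and A. Moitra. Learning some popular Gaussian graphical models without condition number bounds. *Advances in Neural Information Processing Systems* 33, 2020.

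[9] D. Lewandowski, D. Kurowicka and H. Joe. Generating random correlation matrices based on vines and extended onion method. *J. Multivariate Anal.* 100:1989–2001, 2009.

[10] M. H. Maathuis, M. Kalisch and P. Bühlmann. Estimating high-dimensional intervention effects from observational data. *Ann. Statist.* 37:3133–3164, 2009.

[11] A. W. Marcus, D. A. Spielman and N. Srivastava. Interlacing families II: Mixed characteristic polynomials and the Kadison–Singer problem. *Ann. of Math.* 182:327–350, 2015.

[12] N. Meinshausen and P. Bühlmann. High-dimensional graphs and variable selection with the Lasso. *Ann. Statist.* 34:1436–1462, 2006.

[13] A. Sondhi and A. Shojaie. The reduced PC-algorithm: improved causal structure learning in large random networks. *J. Mach. Learn. Res.* 20(164):1–31, 2019.

[14] P. Spirtes, C. Glymour and R. Scheines. *Causation, Prediction, and Search*. MIT Press, 2nd edition, 2000.

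[15] C. Uhler, G. Raskutti, P. Bühlmann and B. Yu. Geometry of the faithfulness assumption in causal inference. *Ann. Statist.* 41:436–463, 2013.

[16] S. van de Geer and P. Bühlmann. $\ell_0$-penalized maximum likelihood for sparse directed acyclic graphs. *Ann. Statist.* 41:536–567, 2013.

[17] J. Zhang and P. Spirtes. Strong faithfulness and uniform consistency in causal inference. *Proceedings of the 19th Conference on Uncertainty in Artificial Intelligence*, 632–639, 2003.
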